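\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\dif{{\rm d}}
\def\re{{\rm e}}
\def\ri{{\rm i}}
\def\tr{{\rm tr}}
\def\cum{{\rm cum}}
\def\cov{{\rm cov}}
\def\pr{{\rm pr}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cW{\mathcal{W}^{\mathcal{C}}_p}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Limit Law of Smoothed Wavelet Spectra\\ for Multivariate Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging the wavelet periodogram over time gives an estimator of the dependence between point processes at a chosen scale. The main theorem of Cohen and Gibberd (2019) asserts that, under stationarity and with a fixed smoothing parameter, this estimator is asymptotically Wishart. Here the limit is found by a short moment argument, under weaker assumptions and without a multi-wavelet expansion. The limit turns out never to be Wishart unless it is zero. The original theorem is therefore false as stated, and what we prove is its corrected form. For analytic wavelets, the proposed Wishart law is shown to have the correct first two moments, and to become asymptotically valid when the smoothing parameter diverges. The null distribution of the associated test for stationarity is also derived.
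\end{abstract}

\section{Introduction}

Let $N(t)=\{N_1(t),\ldots,N_p(t)\}^{\rm T}$ be a $p$-dimensional point process, with $N_i$ counting the events of type $i$. When $N$ is stationary, its first two moments are described by a rate $\lambda\in\mathbb{R}^p$ and a spectral density matrix $S(f)$ (Bartlett, 1963). A description that is local in time comes from the continuous wavelet transform (Brillinger, 1996),
\begin{equation}\label{cwt}
w(a,b)=a^{-1/2}\int\psi^*\{(t-b)/a\}\,\dif N(t),\qquad a>0,\quad b\in\mathbb{R}.
\end{equation}
We write $^*$ for conjugation and $^{\rm H}$ for conjugate transposition, and unmarked integrals extend over the whole space. Averaging $ww^{\rm H}$ over a time window of width $\kappa a$ gives the temporally smoothed wavelet periodogram $\Omega(a,b)$, and from it the wavelet coherence $\gamma^2_{ij}=|\Omega_{ij}|^2/(\Omega_{ii}\Omega_{jj})$.

Temporal smoothing was analysed for Gaussian time series by Cohen and Walden (2010), and for point processes by Cohen and Gibberd (2019), henceforth CG.\footnote{All statements and numbering refer to the arXiv version. The abstract of the journal version makes the same Wishart claim, but we have not compared its text.} The main result of CG, their Theorem 2, says that for fixed $\kappa$ the matrix $\Omega(a,b)$ is asymptotically complex Wishart. Its proof expands $\Omega$ in eigen-wavelets, argues that these inherit the properties of $\psi$, and establishes asymptotic normality and independence of their transforms. This takes three propositions, three lemmas and a preliminary theorem. The resulting weighted sum of Wishart matrices is then replaced by a single one, by analogy with Walden (2000). That last step is a moment-matching approximation in the manner of Satterthwaite (1946), and its error does not vanish as the record grows. See Bailly et al.\ (2026) for error bounds on approximations of this type.

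Joint normality of finitely many transforms of a point process is well understood. The cumulant argument we use for it is that of Brillinger (1972); recent versions are given by Klatt et al.\ (2022) for tapered Fourier transforms and Mastrilli et al.\ (2024) for wavelet transforms. See also Grainger et al.\ (2026) for multitapering. Limits that are quadratic functionals of Brownian motion are familiar from fixed-smoothing asymptotics for time series (Kiefer and Vogelsang, 2005; Hashimzade and Vogelsang, 2008; Sun, 2014), and these are the closest analogues we know of the limit obtained here.

Our simplification is to leave $\Omega$ unexpanded. Each moment of $\Omega$ is an average of moments of $w$, so one change of variables and bounded convergence give the limit (Theorem~\ref{limit}). There are no eigen-wavelets whose regularity must be checked, no infinite sum to truncate and no frequency domain calculation. The rest of the paper compares this limit with the claims of CG. We do not prove their Theorem 2 in its stated form, because Theorem~\ref{notwishart} below disproves it. Theorem~\ref{wishart} recovers its conclusion for analytic wavelets when $\kappa\to\infty$.

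\section{Temporally smoothed wavelet periodogram}

\subsection{Formulation}

\begin{assumption}\label{Apsi}
The real or complex function $\psi$ is bounded and integrable, with $\int\psi(t)\dif t=0$ and $\|\psi\|_2=1$.
\end{assumption}

\begin{assumption}\label{Ah}
The function $h$ is a bounded probability density that vanishes outside $(-1/2,1/2)$.
\end{assumption}

For $\kappa>0$ put $h_\kappa(u)=\kappa^{-1}h(u/\kappa)$. With time measured in units of $a$, the estimator of CG is
\begin{equation}\label{tswp}
\Omega(a,b)=\int h_\kappa(u)\,w(a,b+au)\,w^{\rm H}(a,b+au)\,\dif u.
\end{equation}
The boundedness and support of $h$ play no part before Section~\ref{sec:test}.

\subsection{Relation to the original setting}\label{sec:orig}

CG observe $N$ on $(0,T]$, treat $\psi$ as supported in $(-\alpha/2,\alpha/2)$, and restrict $(a,b)$ to a triangle that is free of edge effects. Their proofs accordingly integrate over the whole line, as in (\ref{cwt}). They set $a=\tilde aT/(\alpha+\kappa)$ and $b=\tilde bT$, and let $T\to\infty$. We require only that $a\to\infty$.

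Their assumptions imply Assumptions~\ref{Apsi} and~\ref{Ah}. In particular, their condition
\begin{equation}\label{bv}
\int|\psi(t+u)-\psi(t)|\,\dif t\le {\rm const}\times|u|
\end{equation}
gives bounded variation and hence boundedness, and they impose the same condition on $h$. They also ask that $\psi$ be orthogonal to its conjugate. This is printed as $\int\psi\psi^*=0$, which contradicts $\|\psi\|_2=1$, so we read it as $\int\psi^2=0$, the form used in their proofs.

Write $\cW(n,M)$ for the complex Wishart law with $n$ degrees of freedom and centrality matrix $M$. Theorem 2 of CG is the assertion that, for fixed $\kappa$,
\begin{equation}\label{claim}
\Omega(a,b)\ \text{ is asymptotically }\ (1/n)\,\cW\{n,S(f_0/a)\}.
\end{equation}
Here the constant $f_0$ is the central frequency of $\psi$, and $n$ is defined next.

\section{Multi-wavelet representation}\label{sec:mw}

\subsection{Formulation}

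This section is needed only to compare our limit with (\ref{claim}). Let $\psi_u(t)=\psi(t-u)$ and
\[
K(s,t)=\int h_\kappa(u)\psi_u(s)\psi_u^*(t)\,\dif u.
\]
The operator with kernel $K$ is an average of rank one orthogonal projections, so it is non-negative with trace one. Denote its positive eigenvalues by $\eta_0\ge\eta_1\ge\cdots$, and the corresponding orthonormal eigenfunctions, which CG call eigen-wavelets, by $\varphi_0,\varphi_1,\ldots$. Put
\[
\cP(x)=\int\psi(t)\psi^*(t-x)\,\dif t,\qquad \cQ(x)=\int\psi(t)\psi(t-x)\,\dif t,
\]
and define $n$ and $\theta$ by
\begin{equation}\label{ntheta}
\frac1n=\iint h_\kappa(u)h_\kappa(v)|\cP(u-v)|^2\dif u\,\dif v,\qquad
\frac\theta n=\iint h_\kappa(u)h_\kappa(v)|\cQ(u-v)|^2\dif u\,\dif v.
\end{equation}

\begin{proposition}\label{kernel}
Under Assumptions~\ref{Apsi} and~\ref{Ah}, there are infinitely many positive eigenvalues. Moreover $n=1/\sum_l\eta_l^2$ and $0\le\theta\le1$, with $\theta=0$ if and only if $\int\varphi_l\varphi_{l'}=0$ for all $l,l'$.
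\end{proposition}

Thus $n$ is the number of degrees of freedom proposed by CG. If $\Psi$ is the Fourier transform of $\psi$, that of $\cQ$ is $\Psi(f)\Psi(-f)$. Hence $\cQ\equiv0$ and $\theta=0$ for an \emph{analytic} wavelet, meaning one with $\Psi(f)=0$ for $f<0$. A real wavelet has $\theta=1$. The orthogonality condition of CG says only that $\cQ(0)=0$.

\subsection{Worked example}\label{sec:ex}

Let $h$ be rectangular, and let
\begin{equation}\label{example}
\psi(t)=2^{-1/2}(\re^{\ri2\pi t}+\re^{\ri4\pi t})\quad(|t|\le1/2),\qquad\psi(t)=0\quad(|t|>1/2).
\end{equation}
This function is Lipschitz and compactly supported, with $\int\psi=\int\psi^2=0$ and $\|\psi\|_2=1$, so it meets every condition of CG. Since $\Psi$ is a non-zero entire function, $\cQ$ does not vanish identically. As $\cQ$ is supported in $[-1,1]$, we have $\theta>0$ for $\kappa\ge1$.

For the Morlet wavelet $\pi^{-1/4}\re^{-t^2/2}\re^{\ri2\pi t}$, Gaussian integration gives $|\cP(x)|=\re^{-x^2/4}$ and $\cQ(x)=\re^{-4\pi^2}\re^{-x^2/4}$. So $\theta=\re^{-8\pi^2}$ for every window, which is negligible in practice. The integral of this wavelet is not exactly zero, and our results apply to it when $\dif N(t)$ in (\ref{cwt}) is replaced by $\dif N(t)-\lambda\dif t$.

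\section{Statistical properties under stationarity}

\subsection{Preliminaries}

Cumulants of complex variables are taken to be multilinear, and $\cov(X,Y)=\cum(X,Y^*)$. We use the mixing condition of Brillinger (1972) in the following form.

\begin{assumption}\label{AN}
The process $N$ has constant rate, and its counts on bounded intervals have moments of all orders. For each $k\ge2$ and $i_1,\ldots,i_k$ there is a finite signed measure $C_{i_1\cdots i_k}$ on $\mathbb{R}^{k-1}$ such that, with $x_k=0$,
\begin{equation}\label{cum}
\cum\left(\int g_1\dif N_{i_1},\ldots,\int g_k\dif N_{i_k}\right)=\iint\prod_{j=1}^kg_j(t+x_j)\,\dif t\;C_{i_1\cdots i_k}(\dif x)
\end{equation}
for all bounded integrable $g_1,\ldots,g_k$.
\end{assumption}

This says that the reduced cumulant measures are finite. It is implied by Assumption 3 of CG, which is phrased in terms of densities; Appendix 1 gives the translation. In this notation $S_{ij}(f)=\int\re^{-\ri2\pi fx}C_{ij}(\dif x)$, so that
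\[
S(f_0/a)\to\Sigma\equiv S(0)\qquad(a\to\infty).
\]
The matrix $\Sigma$ is real and non-negative definite, because by (\ref{cum}) it is the limiting covariance matrix of $a^{-1/2}\{N(a)-N(0)\}$. Let $B$ be a two-sided Brownian motion in $\mathbb{R}^p$ with covariance $\Sigma$ per unit time. Its wavelet transform
\[
Z(u)=\int\psi^*(t-u)\,\dif B(t)
\]
is a stationary Gaussian process. It is mean-square continuous, and we take a measurable version.

\subsection{Asymptotic distributional results}

\begin{theorem}\label{limit}
Let Assumptions~\ref{Apsi}--\ref{AN} hold and fix $\kappa>0$. As $a\to\infty$, with $b$ varying arbitrarily,
\[
w(a,b)\to Z(0),\qquad\Omega(a,b)\to\Omega^\infty\equiv\int h_\kappa(u)Z(u)Z^{\rm H}(u)\,\dif u
\]
in distribution, with convergence of all moments.
\end{theorem}

We have $E\{Z(0)Z^{\rm H}(0)\}=\Sigma$ and $E\{Z(0)Z^{\rm T}(0)\}=\cQ^*(0)\Sigma$. When $\int\psi^2=0$, the first limit is therefore circular complex normal, which is Theorem 1 of CG. The second limit is the corrected form of their Theorem 2. The next proposition rewrites it using the expansion of Kac and Siegert (1947).

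\begin{proposition}\label{series}
Let $Z_l=\int\varphi_l^*(t)\dif B(t)$. Then $\Omega^\infty=\sum_{l=0}^\infty\eta_lZ_lZ_l^{\rm H}$ in mean and almost surely. If $\theta=0$, the $Z_l$ are independent circular complex normal vectors with covariance $\Sigma$. For any $\theta$, $E(\Omega^\infty)=\Sigma$ and
\begin{equation}\label{covlim}
\cov(\Omega^\infty_{ij},\Omega^\infty_{i'j'})=(\Sigma_{ii'}\Sigma_{jj'}+\theta\,\Sigma_{ij'}\Sigma_{ji'})/n.
\end{equation}
\end{proposition}

The law $(1/n)\cW(n,\Sigma)$ has mean $\Sigma$ and covariances $\Sigma_{ii'}\Sigma_{jj'}/n$. For $\Sigma\ne0$, it thus matches the first two moments of the limit exactly when $\theta=0$. Even then the two distributions differ.

\begin{theorem}\label{notwishart}
Let Assumptions~\ref{Apsi}--\ref{AN} hold and fix $\kappa>0$. If $\Sigma_{ii}>0$, then $\pr(\Omega^\infty_{ii}\le\epsilon)=O(\epsilon^L)$ as $\epsilon\downarrow0$, for every $L$. Consequently, if $\Sigma\ne0$, then $\Omega^\infty$ is not a multiple of a real or complex Wishart matrix, whatever the degrees of freedom, and (\ref{claim}) is false.
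\end{theorem}

A unit rate Poisson process, for which $S(f)\equiv1$, together with the wavelet (\ref{example}), is an explicit counterexample. Theorem~\ref{notwishart} also shows that $\Omega^\infty_{ii}>0$ almost surely, so the continuous mapping theorem gives the limit of the coherence.

\begin{corollary}
In the setting of Theorem~\ref{limit}, if $\Sigma_{ii}\Sigma_{jj}>0$, then $\gamma^2_{ij}(a,b)$ converges in distribution to $|\Omega^\infty_{ij}|^2/(\Omega^\infty_{ii}\Omega^\infty_{jj})$.
\end{corollary}

\section{Growing smoothing and the test for stationarity}\label{sec:test}

For their test, CG take $\kappa$ of order $T^c$ and $a$ of order $T^{1-c}$, with $0<c<1/2$. They compare periodograms at $m=2^j$ times spaced $a(\alpha+\kappa)$ apart. In this section Assumptions~\ref{Apsi}--\ref{AN} hold, $a$ and $\kappa$ tend to infinity at any rates, $m$ is fixed, and $b_1,\ldots,b_m$ are pairwise at least $a\kappa$ apart. Write $\Omega_r=\Omega(a,b_r)$ and $\theta_\infty=\|\cQ\|_2^2/\|\cP\|_2^2$.

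\begin{proposition}\label{clt}
We have $\kappa/n\to\|h\|_2^2\|\cP\|_2^2$ and $\theta\to\theta_\infty$. The $\Omega_r$ have a common mean, which tends to $\Sigma$. The matrices $n^{1/2}\{\Omega_r-E(\Omega_r)\}$ converge jointly in distribution to independent copies of a centred Gaussian Hermitian matrix $G$ with
\[
\cov(G_{ij},G_{i'j'})=\Sigma_{ii'}\Sigma_{jj'}+\theta_\infty\Sigma_{ij'}\Sigma_{ji'}.
\]
\end{proposition}

Both laws in (\ref{claim}) now concentrate at $\Sigma$, so we compare them in a distance that is unchanged by centring and scaling.

\begin{theorem}\label{wishart}
Suppose that $\Sigma$ is non-singular and $\cQ\equiv0$. Let $V\sim(1/n)\cW(n,M)$, where $M=E\{\Omega(a,b)\}+o(\kappa^{-1/2})$. Then
\[
\sup_D\left|\pr\{\Omega(a,b)\in D\}-\pr(V\in D)\right|\to0,
\]
where $D$ ranges over convex Borel sets of Hermitian matrices. One may take $M=S(f_0/a)$ if (\ref{bv}) holds, $\int|x|\,|C_{ij}|(\dif x)<\infty$ for all $i,j$, and $\kappa=o(a^2)$.
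\end{theorem}

The last three conditions all hold in the testing regime of CG. Their test statistic is
\[
\Lambda=\prod_{r=1}^m\{\det(\Omega_r)/\det(\bar\Omega)\}^n,\qquad\bar\Omega=m^{-1}\sum_{r=1}^m\Omega_r,
\]
and its null distribution can be found without any Wishart approximation.

\begin{theorem}\label{test}
If $\Sigma$ is non-singular and $m\ge2$, then $-2\log\Lambda$ converges in distribution to
\[
(1+\theta_\infty)\,\chi^2_{(m-1)p(p+1)/2}+(1-\theta_\infty)\,\chi^2_{(m-1)p(p-1)/2},
\]
where the two chi-squared variables are independent.
\end{theorem}

This limit has mean $(m-1)(p^2+\theta_\infty p)$. It is therefore the $\chi^2_{(m-1)p^2}$ law of Theorem 3 of CG precisely when $\cQ\equiv0$, and for the Morlet wavelet the difference is immaterial. We make no claim about the rate of convergence stated in that theorem.

\section*{Appendix 1}
\subsection*{Cumulant densities and cumulant measures}

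CG assume that the reduced cumulant densities of $N$ are integrable. If these are understood to include the atoms at coincident times, this is (\ref{cum}) for bounded, compactly supported $g_j$. Otherwise they are the factorial cumulant densities $q$, defined by the formal series
\[
\log E\prod_{i=1}^p\prod_{s\in N_i}\{1+v_i(s)\}=\sum_{l\ge1}\frac1{l!}\sum_{e_1,\ldots,e_l}\int v_{e_1}(t_1)\cdots v_{e_l}(t_l)\,q_{e_1\cdots e_l}(t_1,\ldots,t_l)\,\dif t_1\cdots\dif t_l.
\]
Put $1+v_i=\exp(\sum_{j:i_j=i}z_jg_j)$ and compare coefficients of $z_1\cdots z_k$. The left side gives the cumulant in (\ref{cum}). The right side gives one term for each partition of $\{1,\ldots,k\}$ into blocks on which $i_j$ is constant, namely the integral of $\prod_jg_j$ against a density $q$, with one time variable per block. Take $t$ to be the time of the block containing $k$. By stationarity the term has the form (\ref{cum}), and its measure is a linear image of an integrable reduced density, or a point mass if there is one block. The sum of these measures is finite.

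Compact support can then be dropped. The right side of (\ref{cum}) is bounded by a constant times $\|g_k\|_1\prod_{j<k}\|g_j\|_\infty$. For bounded integrable $g$, monotone convergence therefore shows that $\int|g|\dif N_i$ has all moments, and dominated convergence extends (\ref{cum}).

\section*{References}
\begingroup
\small
\setlength{\parskip}{0.12cm}

Bailly, G., R. E. Gaunt, F. Ouimet, D. Richards, and R. von Sachs (2026). Stein's method for the Wishart distribution. arXiv:2606.04859.

Bartlett, M. S. (1963). The spectral analysis of point processes. \emph{Journal of the Royal Statistical Society, Series B 25}, 264--296.

Billingsley, P. (1995). \emph{Probability and Measure} (3rd ed.). Wiley.

Brillinger, D. R. (1972). The spectral analysis of stationary interval functions. \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability 1}, 483--513.

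Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory} (expanded ed.). Holden-Day.

Brillinger, D. R. (1996). Some uses of cumulants in wavelet analysis. \emph{Journal of Nonparametric Statistics 6}, 93--114.

Cohen, E. A. K. and A. J. Gibberd (2019). Wavelet spectra for multivariate point processes. arXiv:1908.02634. Journal version: \emph{Biometrika 109} (2022), 837--851.

Cohen, E. A. K. and A. T. Walden (2010). A statistical study of temporally smoothed wavelet coherence. \emph{IEEE Transactions on Signal Processing 58}, 2964--2973.

Goodman, N. R. (1963). Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction). \emph{Annals of Mathematical Statistics 34}, 152--177.

Grainger, J. P., T. A. Rajala, D. J. Murrell, and S. C. Olhede (2026). Spectral estimation for point processes and random fields. \emph{Biometrika 113}, asaf089.

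Hashimzade, N. and T. J. Vogelsang (2008). Fixed-$b$ asymptotic approximation of the sampling behaviour of nonparametric spectral density estimators. \emph{Journal of Time Series Analysis 29}, 142--162.

Kac, M. and A. J. F. Siegert (1947). On the theory of noise in radio receivers with square law detectors. \emph{Journal of Applied Physics 18}, 383--397.

Kiefer, N. M. and T. J. Vogelsang (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory 21}, 1130--1164.

Klatt, M. A., G. Last, and N. Henze (2022). A genuine test for hyperuniformity. arXiv:2210.12790, version of March 2026.

Leonov, V. P. and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. \emph{Theory of Probability and its Applications 4}, 319--329.

Mastrilli, G., B. B{\l}aszczyszyn, and F. Lavancier (2024). Estimating the hyperuniformity exponent of point processes. arXiv:2407.16797.

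Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics 33}, 659--680.

Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. \emph{Biometrics Bulletin 2}, 110--114.

Sun, Y. (2014). Fixed-smoothing asymptotics in a two-step generalized method of moments framework. \emph{Econometrica 82}, 2327--2370.

Walden, A. T. (2000). A unified view of multitaper multivariate spectral estimation. \emph{Biometrika 87}, 767--788.

\endgroup

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

We use the method of moments in the following form (Billingsley, 1995, Theorems 29.4, 30.1 and 30.2). If a random vector $Y$ has $E\exp(\epsilon|Y|)<\infty$ for some $\epsilon>0$, then any sequence of random vectors whose mixed moments converge to those of $Y$ converges to $Y$ in distribution. Theorem~\ref{limit} is proved first, since it depends on none of the other results.

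\subsection*{Proof of Theorem 1}

\begin{proof}
For $j=1,\ldots,k$, let $X_j$ be an entry of $w(a,b+au_j)$ or the conjugate of one. Thus $X_j=a^{-1/2}\int\phi_j\{(t-b)/a-u_j\}\dif N_{i_j}(t)$, where $\phi_j$ is $\psi^*$ or $\psi$. Each $X_j$ has mean zero, because $\int\psi=0$. For $k\ge2$, substituting $b+at$ for $t$ in (\ref{cum}) gives
\begin{equation}\label{key}
\cum(X_1,\ldots,X_k)=a^{1-k/2}\iint\prod_{j=1}^k\phi_j(t-u_j+x_j/a)\,\dif t\;C_{i_1\cdots i_k}(\dif x).
\end{equation}
The inner integral has modulus at most $\|\psi\|_\infty^{k-1}\|\psi\|_1$. Hence (\ref{key}) is bounded uniformly in $a\ge1$ and $u_1,\ldots,u_k$, and tends to zero if $k\ge3$. If $k=2$, it tends to $\Sigma_{i_1i_2}\int\phi_1(t-u_1)\phi_2(t-u_2)\dif t$, by bounded convergence and the continuity of translation in $L^2$. These limits are the cumulants of $Z$. Since moments are polynomials in cumulants, $E(X_1\cdots X_k)$ converges boundedly to the corresponding moment of $Z$. In particular, $w(a,b)\to Z(0)$.

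By (\ref{tswp}) and Fubini's theorem, the expected product of $r$ entries of $\Omega(a,b)$ is the integral of a moment $E(X_1\cdots X_{2r})$ against the probability density $h_\kappa(u_1)\cdots h_\kappa(u_r)$. Fubini's theorem applies because the $E|X_j|^{2r}$ are among the moments just bounded. By bounded convergence, all moments of the Hermitian matrix $\Omega(a,b)$ tend to those of $\Omega^\infty$.

Finally, each entry of $\Omega^\infty$ has modulus at most $\tr\,\Omega^\infty$, and Jensen's inequality gives $E\exp(\epsilon\,\tr\,\Omega^\infty)\le E\exp\{\epsilon|Z(0)|^2\}<\infty$ for small $\epsilon$. The method of moments completes the proof.
\end{proof}

\subsection*{Proofs of Propositions 1--2 and Theorem 2}

Let $c_l(u)=\int\psi_u(t)\varphi_l^*(t)\dif t$. The eigenvalue equation gives the first of the following identities, and Pythagoras' theorem then gives the second:
\begin{equation}\label{kl}
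\int h_\kappa c_lc_{l'}^*\,\dif u=\eta_l\delta_{ll'},\qquad
\int h_\kappa(u)\Big\|\psi_u-\sum_{l<L}c_l(u)\varphi_l\Big\|_2^2\dif u=1-\sum_{l<L}\eta_l.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{kernel}]
If there were only finitely many positive eigenvalues, (\ref{kl}) would place infinitely many translates $\psi_u$ in a finite-dimensional space. But distinct translates are linearly independent. Indeed, $\sum_jz_j\psi_{u_j}=0$ forces the entire function $\sum_jz_j\re^{-\ri2\pi fu_j}$ to vanish on an interval where $\Psi\ne0$, so every $z_j$ is zero.

Next, compute $\iint|K|^2$ and $\iint K^2$ both from the definition of $K$ and from its $L^2$ expansion $\sum_l\eta_l\varphi_l(s)\varphi_l^*(t)$. This gives
\[
\frac1n=\iint|K|^2=\sum_l\eta_l^2,\qquad
\frac\theta n=\iint K^2=\sum_{l,l'}\eta_l\eta_{l'}\left|\int\varphi_l\varphi_{l'}\right|^2,
\]
which proves the remaining assertions.
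\end{proof}

\begin{proof}[Proof of Proposition~\ref{series}]
Put $Y_L(u)=\sum_{l<L}c_l^*(u)Z_l$. By (\ref{kl}) and the isometry of the Wiener integral,
\[
\int h_\kappa Y_LY_L^{\rm H}\,\dif u=\sum_{l<L}\eta_lZ_lZ_l^{\rm H},\qquad
E\int h_\kappa|Z-Y_L|^2\dif u=\tr(\Sigma)\sum_{l\ge L}\eta_l\to0.
\]
By the Cauchy--Schwarz inequality the series converges to $\Omega^\infty$ in mean. Its terms are non-negative definite, so it also converges almost surely. The $Z_l$ are centred and jointly Gaussian, with $E(Z_lZ_{l'}^{\rm H})=\delta_{ll'}\Sigma$ and $E(Z_lZ_{l'}^{\rm T})=(\int\varphi_l\varphi_{l'})^*\Sigma$. When $\theta=0$ they are therefore independent and circular, by Proposition~\ref{kernel}.

Lastly, $E\{Z(u)Z^{\rm H}(v)\}=\cP(u-v)\Sigma$ and $E\{Z(u)Z^{\rm T}(v)\}=\cQ^*(u-v)\Sigma$. Hence $E(\Omega^\infty)=\Sigma$, and the Gaussian fourth moment formula gives
\[
\cov\{Z_i(u)Z_j^*(u),Z_{i'}(v)Z_{j'}^*(v)\}=\Sigma_{ii'}\Sigma_{jj'}|\cP(u-v)|^2+\Sigma_{ij'}\Sigma_{ji'}|\cQ(u-v)|^2,
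\]
where $Z_i(u)$ is the $i$th entry of $Z(u)$. Integrating against $h_\kappa(u)h_\kappa(v)$ yields (\ref{covlim}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{notwishart}]
Fix an integer $L\ge1$. The $i$th entries of $Z_0,\ldots,Z_{2L-1}$ are orthogonal and non-zero, so among their real and imaginary parts there are $2L$ linearly independent variables. These form a Gaussian vector $\xi$ with a bounded density on $\mathbb{R}^{2L}$. Proposition~\ref{series} gives $\Omega^\infty_{ii}\ge\eta_{2L-1}|\xi|^2$, and $\eta_{2L-1}>0$ by Proposition~\ref{kernel}. Therefore
\[
\pr(\Omega^\infty_{ii}\le\epsilon)\le\pr(|\xi|^2\le\epsilon/\eta_{2L-1})=O(\epsilon^L).
\]
In contrast, a diagonal entry of a Wishart matrix is either zero or gamma distributed. A gamma law of shape $\nu$ gives $[0,\epsilon]$ a probability of exact order $\epsilon^\nu$, which is excluded by taking $L>\nu$. Since (\ref{claim}) would make the limit of $\Omega_{ii}(a,b)$ gamma with shape $n$ and mean $\Sigma_{ii}$, it contradicts Theorem~\ref{limit}.
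\end{proof}

\subsection*{Proofs of Proposition 3 and Theorems 3--4}

We need the product formula of Leonov and Shiryaev (1959); see Brillinger (1981, Theorem 2.3.2), whose treatment of smoothed periodograms is the model for the next proof. Given a partition $\pi$ of the symbols $X_1,X_1',\ldots,X_k,X_k'$, form a multigraph whose vertices are the indices $1,\ldots,k$ and the blocks of $\pi$. Each symbol contributes one edge, joining its index to its block. The formula states that $\cum(X_1X_1',\ldots,X_kX_k')$ is the sum, over those $\pi$ whose graph is connected, of the product of the joint cumulants of the blocks.

\begin{proof}[Proof of Proposition~\ref{clt}]
With $d_r=b_r/a$, we have $\Omega_r=\int h_\kappa(u-d_r)w(a,au)w^{\rm H}(a,au)\dif u$. The joint cumulant of $k\ge2$ entries of these matrices is thus the integral of some $\cum(X_1X_1',\ldots,X_kX_k')$ against $k$ shifted copies of $h_\kappa$. Here $X_j$ is an entry of $w(a,au_j)$, and $X_j'$ is the conjugate of an entry.

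Consider the term of a connected partition $\pi$. Singleton blocks contribute zero, so we may assume that there are none, and then $|\pi|\le k$. Insert (\ref{key}) for each block $\beta$, with its own time variable $t_\beta$. The powers of $a$ multiply to $a^{|\pi|-k}$. For fixed lags $x$, an edge from $j$ to $\beta$ carries a factor of modulus $|\psi(t_\beta-u_j+{\rm const})|$. Choose a spanning tree rooted at the index $1$. Bound the factors off the tree by $\|\psi\|_\infty$, and all windows but the first by $\|h\|_\infty/\kappa$. On integrating from the leaves inwards, each tree edge gives $\|\psi\|_1$ and the root gives $\int h_\kappa=1$. The lag measures are finite, so the term is
\begin{equation}\label{tree}
O(a^{|\pi|-k}\kappa^{1-k}).
\end{equation}
Hence the joint cumulants of order $k\ge3$ of the matrices $\kappa^{1/2}\Omega_r$ are $O(\kappa^{1-k/2})$, and vanish in the limit.

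For the first two orders, (\ref{key}) gives
\begin{align*}
R_{ij}(y)&\equiv E\{w_i(a,au+ay)w_j^*(a,au)\}=\int\cP(y-x/a)\,C_{ij}(\dif x),\\
\tilde R_{ij}(y)&\equiv E\{w_i(a,au+ay)w_j(a,au)\}=\int\cQ^*(y-x/a)\,C_{ij}(\dif x).
\end{align*}
In particular $E(\Omega_r)=R(0)\to\Sigma$. By Young's inequality $\cP$ and $\cQ$ lie in $L^2$. Minkowski's inequality and the continuity of translation then give $R_{ij}\to\Sigma_{ij}\cP$ and $\tilde R_{ij}\to\Sigma_{ij}\cQ^*$ in $L^2$.

Let $H(z)=\int h(t+z)h(t)\dif t$, which is bounded, continuous and zero for $|z|\ge1$. In $\kappa\,\cov\{(\Omega_r)_{ij},(\Omega_s)_{i'j'}\}$, the one-block partition contributes $O(1/a)$ by (\ref{tree}), and the two connected pairings contribute
\[
\int H\{(y-d_r+d_s)/\kappa\}\,\{R_{ii'}(y)R^*_{jj'}(y)+\tilde R_{ij'}(y)\tilde R^*_{ji'}(y)\}\,\dif y.
\]
The second factor converges in $L^1$. For each $y$ the first tends to $\|h\|_2^2\delta_{rs}$, because $|d_r-d_s|\ge\kappa$ when $r\ne s$. The integral therefore tends to
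\[
\delta_{rs}\|h\|_2^2\left(\Sigma_{ii'}\Sigma_{jj'}\|\cP\|_2^2+\Sigma_{ij'}\Sigma_{ji'}\|\cQ\|_2^2\right).
\]
Likewise (\ref{ntheta}) gives $\kappa/n=\int H(y/\kappa)|\cP(y)|^2\dif y\to\|h\|_2^2\|\cP\|_2^2$ and $\kappa\theta/n\to\|h\|_2^2\|\cQ\|_2^2$. All cumulants now have the required limits, and the method of moments applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{wishart}]
By Proposition~\ref{clt}, $n^{1/2}\{\Omega(a,b)-M\}\to G$ with $\theta_\infty=0$. For Hermitian $A\ne0$, the variance of $\tr(AG)$ is $\tr\{(\Sigma A)^2\}>0$, so $G$ has a density on the Hermitian matrices.

Eventually $n>p$ and $M$ is positive definite. The Wishart characteristic function (Goodman, 1963) is $E\exp\{\ri\,\tr(AV)\}=\prod_j(1-\ri\mu_j/n)^{-n}$, where the $\mu_j$ are the eigenvalues of $MA$. Expanding its logarithm gives
\[
E\exp\left[\ri n^{1/2}\tr\{A(V-M)\}\right]\to\exp\left[-\tr\{(\Sigma A)^2\}/2\right],
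\]
so $n^{1/2}(V-M)\to G$ as well. Weak convergence to an absolutely continuous law on a Euclidean space is uniform over convex Borel sets (Ranga Rao, 1962, Theorem 4.2). This proves the first assertion.

Under (\ref{bv}) we have $|\cP(y)-1|\le{\rm const}\times|y|$. The moment condition on $C_{ij}$ then shows that $E\{\Omega(a,b)\}=R(0)$ and $S(f_0/a)$ are both $\Sigma+O(1/a)$. Their difference is $o(\kappa^{-1/2})$ when $\kappa=o(a^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{test}]
Replacing each $\Omega_r$ by $\Sigma^{-1/2}\Omega_r\Sigma^{-1/2}$ leaves $\Lambda$ unchanged. Since $\Sigma$ is real, it also replaces $\Sigma$ by the identity $I$ in Proposition~\ref{clt}. Then $\bar\Omega\to I$ in probability, and the matrices $\Delta_r=\Omega_r-\bar\Omega$ are $O_p(n^{-1/2})$ and sum to zero. The linear terms cancel in the Taylor expansion of the log-determinants, leaving
\[
-2\log\Lambda=-2n\sum_r\log\det(I+\bar\Omega^{-1}\Delta_r)=n\sum_r\tr(\Delta_r^2)+o_p(1).
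\]
This converges in distribution to $\sum_r\tr\{(G_r-\bar G)^2\}$, where $G_1,\ldots,G_m$ are independent copies of $G$ with average $\bar G$.

Now $\tr(G^2)$ is the sum of squares of the coordinates $G_{ii}$, $2^{1/2}{\rm Re}\,G_{ij}$ and $2^{1/2}{\rm Im}\,G_{ij}$ $(i<j)$. By Proposition~\ref{clt} these are independent centred normal variables. The $p(p+1)/2$ coordinates of the first two kinds have variance $1+\theta_\infty$, and the other $p(p-1)/2$ have variance $1-\theta_\infty$. Each coordinate contributes its variance times an independent $\chi^2_{m-1}$ variable, which gives the stated law.
\end{proof}

\end{document}
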